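# The $K/R$ Ratio and the Computational Sample Complexity of Compressed Convolutional Neural Networks

Claude

*Autonomous unpublished manuscript*

**Abstract.** A compressed convolution block passes each input patch through a bottleneck of $R$ channels and then expands it to $K$ channels. The ratio $K/R$ has been proposed as a measure of model redundancy, on the basis of experiments and of a theory for linear activations. This paper asks what the ratio costs when the activation is nonlinear. We consider an arbitrary fixed Lipschitz block, applied to $Q=L^\beta$ Gaussian patches of dimension $L$ and followed by average pooling. Exhaustive search learns such a network from $O(L)$ samples. For efficient learning we find an explicit exponent $\gamma$: for every $\delta>0$, a polynomial-time algorithm succeeds with $L^{\gamma+\delta}$ samples, and all low-degree predictors fail with $L^{\gamma-\delta}$ samples. For ReLU blocks with filters in general position, the worst-case threshold is
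$$\min\big\{L^{\lceil (K-1)/(2R-2)\rceil},\;QL\big\}.$$
A gap between statistics and computation therefore opens exactly at $K/R=2$. For large ratios it cancels the whole benefit of weight sharing.

## 1 Introduction

Bottleneck blocks became a standard component of convolutional neural networks (CNNs) with ResNet (He et al., 2016). Low-rank factorization of the kernels is also a standard way to shrink a trained CNN (Kim et al., 2016). Both rest on the expectation that a network with few free parameters, shared over many positions, can be learned from few examples.

**Compression and the $K/R$ ratio.** Huang, Si, Zheng and Li (2021) examined this expectation for blocks with $R$ bottleneck channels and $K$ output channels. For linear activations, their sample complexity bound does not involve $K$, and the block can be rewritten with $K=R$. They proposed $K/R$ as a measure of redundancy, and their experiments favoured values between 1 and 4. They left nonlinear activations open. With ReLU the extra channels change the function class, so the linear argument gives no reason why the ratio should matter.

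**Sample complexity and computation.** Their bounds concern a global least-squares minimizer. We will see that this minimizer is insensitive to $K/R$ in the nonlinear case too, as far as the order of its sample size is concerned. The ratio appears when the learner has to be efficient.

The cause is pooling. A block with many channels can cancel its own low-order correlations with the input. Without pooling, a learner restores these correlations by transforming the label, for instance by squaring it. With pooling, it can transform only the sum over all $Q$ patches, and each extra power of the label costs a factor $Q$ in sample size.

**A general formula and a law for the ratio.** Let $L$ be the patch dimension. Our results are as follows.

1. For every Lipschitz block, with any activation, biases or internal depth, we define an exponent $\gamma$. We give a polynomial-time algorithm that learns the network from $L^{\gamma+\delta}$ samples (Theorem 1).

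2. We prove a matching lower bound on the prediction error of low-degree predictors, which may depend on the labels in any way (Theorem 2).

3. We compute the worst case of $\gamma$ over ReLU blocks. It is half the channel ratio $(K-1)/(R-1)$, rounded up, until $L^\gamma$ reaches the input dimension $QL$ (Theorem 3).

### 1.1 Comparison with other existing works

Du et al. (2018) studied the sample complexity of linear CNNs. Zhong et al. (2017) and Cao and Gu (2019) gave efficient algorithms for particular nonlinear CNNs with non-overlapping patches. Li et al. (2021) and Wang and Wu (2023) proved statistical advantages of convolutional architectures. Computational gaps are known in linear regression with tensor coefficients of order at least three (Luo and Zhang, 2024). Our kernels form only a low-rank matrix, so the gap here has a different source.

The closest work concerns Gaussian multi-index models, which correspond to $Q=1$. The information exponent (Ben Arous et al., 2021) and the leap (Abbe et al., 2023) describe correlation-based learning. Damian et al. (2024) and Damian, Lee and Bruna (2025) showed that label transformations lead to smaller, *generative* exponents. They gave spectral algorithms and matching low-degree bounds for testing. In particular, bias-free ReLU networks of fixed size need only about $L$ samples, whatever their width (Chen et al., 2021; Damian et al., 2025). Lower bounds growing with the width (Diakonikolas et al., 2020), and their analogues for invariant networks (Kiani et al., 2024), are restricted to correlational queries.

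A pooled CNN has a growing number $QR$ of indices and lies outside this theory. Our formula interpolates between the generative exponent and the leap, and it takes values given by neither. To our knowledge, it is the first sharp computational threshold for general pooled blocks.

Several ideas in the proofs are borrowed. The algorithm combines tensor unfolding and power iteration (Richard and Montanari, 2014) with the sequential recovery of directions used by Chen et al. (2021) and Damian et al. (2025). The lower bound builds on the cumulant method of Schramm and Wein (2022), with conditioning as in Even et al. (2025). Our inputs are not a signal plus independent noise, so that method needs an additional gradient inequality (Lemma A.4). The hard ReLU block extends a planar construction of Diakonikolas et al. (2020). The interpolation step in Theorem 3 is a case of Segre's bound (Nagel and Trok, 2020).

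### 1.2 Notations

We write $\|\cdot\|$ for the Euclidean norm of a vector or tensor and for the Gaussian mean-square norm of a function. The operator norm is $\|\cdot\|_{\rm op}$, and $\|f\|_p=(\mathbb E|f|^p)^{1/p}$. For a multi-index $\alpha$, let $|\alpha|=\sum_r\alpha_r$ and $\omega^\alpha=\prod_r\omega_r^{\alpha_r}$, with $0^0=1$. The restriction of $\alpha$ to a set $\mathcal I$ is $\alpha_{\mathcal I}$.

The Hermite tensors are defined by
$$e^{\langle w,x\rangle-\|w\|^2/2}=\sum_k\langle \mathrm{He}_k(x),w^{\otimes k}\rangle/k!.$$
Their entries are the monic Hermite polynomials $\mathrm{He}_\alpha$. The orthonormal Hermite coefficients of $f$ are $f[\alpha]=\mathbb E[f\,\mathrm{He}_\alpha]/\sqrt{\alpha!}$.

We use Gaussian concentration and two forms of hypercontractivity (Janson, 1997):

- (H1) $\|f\|_p\le(p-1)^{D/2}\|f\|_2$ for $p\ge2$ and polynomials of degree at most $D$.
- (H2) $\sum_\alpha t^{|\alpha|}f[\alpha]^2\le\|f\|_{1+t}^2$ for $0\le t\le1$.

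Limits are taken as $L\to\infty$. Constants, including those in $\lesssim$, may depend on all fixed parameters but not on $L$.

## 2 Statistical formulation for nonlinear compressed CNNs

### 2.1 Model for a compressed block with pooling

An input $x=(x_1,\dots,x_Q)$ consists of $Q$ non-overlapping patches in $\mathbb R^L$. For a pointwise convolution, $Q$ is the number of pixels and $L$ is the number of input channels.

A Tucker decomposition of rank $R$ along the output channels writes the $K$ vectorized kernels as $Uh_1,\dots,Uh_K$. Here $U\in\mathbb R^{L\times R}$ has orthonormal columns $u_1,\dots,u_R$, and $h_k\in\mathbb R^R$. Activation, global average pooling and a linear output layer then give
$$y=F_{g,U}(x)+\xi,\qquad F_{g,U}(x)=\frac1{\sqrt Q}\sum_{q=1}^Q g(U^\top x_q).\tag{1}$$
We call $g:\mathbb R^R\to\mathbb R$ the *block*. The output bias is chosen so that $\mathbb Eg=0$, and the scaling makes $\|F_{g,U}\|=\|g\|$. A *ReLU block* has the form
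$$g(z)=\sum_{k=1}^K b_k\,(h_k^\top z)_+ + b_0^\top z-\text{const},\qquad\|h_k\|=1,\tag{2}$$
where $b_0^\top z$ is an optional linear shortcut.

The learner sees $n$ independent samples $(x^i,y^i)$. The prediction error of its output is $\mathcal E(\widehat F)=\|\widehat F-F_{g,U}\|$.

### 2.2 Model for efficient learners

Our upper bound is an algorithm that runs in time polynomial in $L$, in real arithmetic with singular value decompositions.

Our lower bound concerns *predictors of degree $D$*. Such a predictor is a polynomial of degree at most $D$ in the entries of $x^1,\dots,x^n$. Its coefficients are arbitrary measurable functions of all the labels and of the test input, square integrable in the latter.

Failure of such predictors at degree $L^c$ is the standard form of evidence for average-case hardness (Wein, 2025). It is an unconditional statement about this class, and it is not a proof that every polynomial-time algorithm fails.

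## 3 Sample complexity analysis

**Assumption 1.** (i) The patches are independent $N(0,\mathbf I_L)$ vectors, and $\xi\sim N(0,\sigma^2)$ is independent of them. (ii) $Q=\lceil L^\beta\rceil$. (iii) $g\in\mathcal G$, where $\mathcal G$ is a set of centred $\Lambda$-Lipschitz functions on $\mathbb R^R$ that is closed in mean square. The class $\mathcal G$ and the positive numbers $R,\Lambda,\sigma,\beta$ are fixed.

By the Arzelà–Ascoli theorem, $\mathcal G$ is compact. Without a limit on computation, the problem is routine.

**Proposition 1 (Unrestricted learning).** *Under Assumption 1, for every $\varepsilon>0$, least squares over a finite net achieves $\mathcal E(\widehat F)\le\varepsilon$ with probability $1-o(1)$ from $O(L)$ samples.*

We now define the exponent for efficient learning. A *state* consists of an orthonormal basis of $\mathbb R^R$ and a vector $\theta\in[0,1/2]^R$. Hermite coefficients are taken in that basis. The *hidden set* of the state is $\mathcal I=\{r:\theta_r>0\}$, and the state is *incomplete* if $g$ depends on some hidden coordinate. Its cost is
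$$\mathrm{cost}(\theta)=\inf\Big\{1+(m-1)\beta+\langle\alpha,\theta\rangle-2\theta_r:\ m\ge1,\ g^m[\alpha]\ne0,\ r\in\mathcal I,\ \alpha_r\ge1\Big\},\tag{3}$$
where $g^m$ is the $m$th power of $g$. Define
$$\gamma(g,\beta)=\sup_{\text{incomplete states}}\mathrm{cost}(\theta),\tag{4}$$
and $\gamma(0,\beta)=1$. Letting all $\theta_r$ tend to zero shows that $\gamma\ge1$.

The meaning of (3) is as follows. Suppose that a learner holds vectors whose squared correlations with the $u_r$ are $L^{-\theta_r}$. It correlates $y^m$ with a Hermite tensor of the patches, and contracts all modes but one with these vectors. The result has squared signal $Q^{1-m}L^{-\langle\alpha,\theta\rangle+\theta_r}$ along $u_r$, and squared noise $L/n$. It improves on the current estimate when $\log_Ln$ exceeds the expression in (3). For squared correlations below $L^{-1/2}$, a spectral step does better than contraction. The exponent $\gamma$ is the cost of the state that is hardest to leave.

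**Theorem 1 (Polynomial-time learning).** *Suppose that Assumption 1 holds and that $\gamma(g,\beta)\le\bar\gamma$ for all $g\in\mathcal G$. For every $\varepsilon,\delta>0$, there is a polynomial-time algorithm that uses $L^{\bar\gamma+\delta}$ samples and returns a network $\widehat F=F_{\hat g,\hat U}$, with $\hat g\in\mathcal G$, such that $\mathcal E(\widehat F)\le\varepsilon$ with probability $1-o(1)$, uniformly in $g$ and $U$.*

The algorithm knows the class but not the block. The next theorem shows that low-degree predictors cannot improve the exponent, even when the block is known.

**Theorem 2 (Low-degree lower bound).** *Under Assumption 1, fix $g$, an incomplete state with hidden set $\mathcal I$ and cost $\gamma_0$, and $\delta>0$. There is $c>0$ such that, if $n\le L^{\gamma_0-\delta}$, every predictor of degree at most $L^c$ satisfies*
$$\sup_U\mathbb E\,\mathcal E^2(\widehat F)\ \ge\ \sum_{\alpha:\ \alpha_{\mathcal I}\neq0}g[\alpha]^2-o(1).$$
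*In particular, if $g\neq0$ and $n\le L^{\gamma(g,\beta)-\delta}$, the error stays bounded away from zero for some $c>0$.*

One bound on the cost is used repeatedly. Choosing $r$ in (3) to maximize $\theta_r$ over the support of $\alpha$ gives
$$\mathrm{cost}(\theta)\le(m-1)\beta+\max\{1,|\alpha_{\mathcal I}|/2\}\qquad\text{whenever } g^m[\alpha]\ne0,\ \alpha_{\mathcal I}\ne0.\tag{5}$$

For large $\beta$, only $m=1$ matters. Then (5) and the states with $\theta_r\in\{0,1/2\}$ give $\gamma=\max\{1,k/2\}$, where $k$ is the basis-free leap of $g$. Pooling thus makes the correlational exponent binding for all low-degree predictors. Setting $\beta=0$ in (3) makes all powers free and recovers the expression of Damian et al. (2025).

Intermediate values of $\beta$ give new exponents. Take $R=1$, $g[1]=g[2]=0$, $g[3]\ne0$ and $g^2[1]\ne0$. Then
$$\gamma=\sup_{0<\theta\le1/2}\min\{1+\theta,\ 1+\beta-\theta\}=\min\{1+\beta/2,\ 3/2\}.$$
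For $\beta<1$ the threshold is $L\sqrt Q$. The third Hermite coefficient of $g$ alone would need $L^{3/2}$ samples, and the first coefficient of $g^2$ alone would need $LQ$.

## 4 The $K/R$ ratio as a measure of computational cost

### 4.1 A law for ReLU blocks

For $K\ge2$ pairwise non-parallel filters, define the largest channel ratio of a sub-block by
$$\varrho=\max_{S\subseteq\{1,\dots,K\},\ |S|\ge2}\ \frac{|S|-1}{\operatorname{rank}\{h_k:k\in S\}-1}.$$
The filters are in *general position* if $K\ge R\ge2$ and every $R$ of them are linearly independent. In that case $\varrho=(K-1)/(R-1)$.

**Theorem 3 (The $K/R$ law).**

*(a) Every ReLU block with pairwise non-parallel filters has $\gamma\le\lceil\varrho/2\rceil$.*

*(b) Every block that is positively homogeneous of degree one, up to an additive constant, has $\gamma\le1+\beta$.*

*(c) For all $K\ge R\ge2$ and $\beta>0$, the maximum of $\gamma(g,\beta)$ over ReLU blocks in general position is*
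$$\gamma_*=\min\Big\{\Big\lceil\frac{K-1}{2(R-1)}\Big\rceil,\ 1+\beta\Big\}.$$
*For one such block $g\ne0$, low-degree predictors with $n\le L^{\gamma_*-\delta}$ have worst-case squared error at least $\|g\|^2-o(1)$, which is that of predicting zero.*

Theorem 1 attains $\gamma_*$ uniformly over the blocks whose weights are bounded and whose $R\times R$ filter submatrices have singular values bounded below.

The shortcut in (2) is not essential. The lower bound holds without it, using at most two more channels. The lower bound also holds for GELU, SiLU and softplus. Both statements are proved with the theorem.

### 4.2 Applications to common block designs

We apply the law, within model (1) and for filters in general position, to the ratios used in practice.

**Funnel block.** Huang et al. (2021) recommend $K$ equal to or slightly larger than $R$. We have $\gamma_*=1$ if and only if $K\le2R-1$. Thus $K/R<2$ is exactly the range in which every block has exponent one.

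**Standard bottleneck ratios.** For $K=2R$, the worst-case threshold is $\min\{L^2,QL\}$. For the ResNet ratio $K=4R$, with $R\ge3$, it is $\min\{L^3,QL\}$. In both cases the parameter count is $O(L)$.

**Large ratios.** If $K/R\ge2(1+\beta)$, the threshold is the input dimension $d=QL$. This is the order of the parameter count of a network with no weight sharing. For any $\eta>0$, a large $\beta$ therefore gives a CNN with $O(d^\eta)$ parameters, learnable from $O(d^\eta)$ samples, for which low-degree predictors need $d^{1-o(1)}$ samples.

**Deep blocks.** Part (b) covers any fixed bias-free ReLU network placed after the bottleneck. Such blocks can always be learned in polynomial time from $d^{1+\delta}$ samples.

## 5 Conclusion and discussion

For linear activations, the ratio $K/R$ counts parameters that can be removed. For ReLU with pooling, it sets the worst-case exponent of the sample size needed for efficient learning, and its critical value is 2. Formula (4) gives the exponent for every other fixed Lipschitz block.

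The results have three limitations. First, the law is a worst case over weights, and the hard blocks rely on cancellations. A block whose second Hermite tensor is nonsingular has $\gamma=1$ by (5). Second, the block is fixed as $L$ grows, and the constants in the algorithm come from compactness. Third, the patches are independent and Gaussian. Overlapping patches, several pooling stages and growing $R$ remain open, as does a derivation of the lower bound from a standard hardness assumption.

## Appendix A Technical proofs

### A.1 Proof of Proposition 1

We have $\|F_{g,U}-F_{g',U'}\|\le\|g-g'\|+\Lambda\|U-U'\|$. Hence the networks admit an $\varepsilon/2$-net of size $e^{O(L)}$.

For $F'$ in the net, $y-F'(x)$ is a centred Lipschitz function of a Gaussian vector. Its square is therefore subexponential, with mean $\sigma^2+\mathcal E^2(F')$. For $n\ge CL$, Bernstein's inequality and a union bound put all the empirical squared losses within $\varepsilon^2/4$ of their means, with probability $1-o(1)$. The minimizer then has $\mathcal E^2\le3\varepsilon^2/4$. ∎

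### A.2 Proof of Theorem 1

After renaming $\delta$, it suffices to use $O(n_0)$ samples, where $n_0=\lceil L^{\bar\gamma+2\delta}\rceil$ and $\delta\le1$. Let $J$ be given by Lemma A.1 with $\varepsilon_1=\varepsilon^2/64$. Put $N=\lceil3R(\bar\gamma+4)/\delta\rceil+1$.

**The algorithm.** Let $\mathcal V\subset\mathbb R^L$ be a subspace with orthonormal basis $v_1,\dots,v_p$ and projection $\Pi$, and write $\Pi^\perp=\mathbf I-\Pi$. A *move* consists of integers $1\le m\le J$ and $1\le j\le k\le J$, together with indices $\iota_1,\dots,\iota_{k-j}\le p$. It defines the tensor of order $j$
$$\Xi=\frac{y^m}{\sqrt Q}\sum_{q=1}^Q\mathrm{He}_k(x_q)\big(v_{\iota_1},\dots,v_{\iota_{k-j}},\Pi^\perp\cdot,\dots,\Pi^\perp\cdot\big).$$
Let $T_1,T_2$ be its averages over two fresh batches of $n_0$ samples. If $j=1$, set $v=T_1/\|T_1\|$. If $j\ge2$, obtain $v$ by the unfolding in Lemma A.2. In both cases $v\perp\mathcal V$, and the move appends $v$ to the basis. Moves that produce a zero vector or matrix are discarded.

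Starting from $\{0\}$, run all sequences of at most $N$ moves, with fresh batches for each position in the sequence. Enlarge each resulting subspace by $R$ further directions. List an $\varepsilon/4$-net of the networks $F_{g',U'}$ for which $g'\in\mathcal G$ and the columns of $U'$ lie in the enlarged subspace. Return the listed network with the least squared loss on a last batch. The list has bounded size, and the running time is polynomial.

**Residual variance.** Fix $\mathcal V$ and let $\Omega=U^\top\Pi U$. Rotate $\mathbb R^R$, and $g$ with it, so that $\Omega=\operatorname{diag}(\omega)$. The vectors $\Pi u_r$ are orthogonal with squared norms $\omega_r$. The vectors $w_r=\Pi^\perp u_r/\sqrt{1-\omega_r}$, defined when $\omega_r<1$, are orthonormal. Consequently
$$\mathrm{res}(\mathcal V):=\mathbb E\operatorname{Var}\big(g(U^\top x_1)\mid\Pi x_1\big)=\sum_\alpha g[\alpha]^2(1-\omega^\alpha).$$

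Suppose that some computed subspace has $\mathrm{res}(\mathcal V)<\varepsilon_1$. An orthogonal map fixing $\mathcal V$ pointwise carries $U$ to a matrix $U'$ with columns in the enlarged subspace. The networks $F_{g,U}$ and $F_{g,U'}$ have the same conditional expectation given $(\Pi x_q)_q$, so they are within $\varepsilon/4$ of each other. The list then contains a network with error at most $\varepsilon/2$, and the argument of A.1 finishes the proof.

It remains to find such a subspace. Consider the potential
$$\Psi(\mathcal V)=\frac{\det(\Omega+L^{-1/2}\mathbf I)}{\det(\mathbf I-\Omega+(n_0L)^{-1}\mathbf I)}\in\big[(2\sqrt L)^{-R},\ (2n_0L)^R\big].$$
We show that if $\mathrm{res}(\mathcal V)\ge\varepsilon_1$, some move multiplies $\Psi$ by at least $L^{\delta/3}$, with probability $1-o(1)$ uniformly in $g,U,\mathcal V$. By the choice of $N$, this cannot happen $N$ times in a row.

**The signal.** Take $m$, $\alpha=\alpha'+\alpha''$, $j$ and $\tau$ from Lemma A.1, and let $k=|\alpha|$. Let $\mu_a$ be the $a$th moment of $y-g(U^\top x_1)/\sqrt Q$. These moments are bounded. Up to an additive constant, $\sqrt Q\,\mathbb E[y^{m'}\mid x_1]$ equals $\psi_{m'}(U^\top x_1)$, where
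$$\psi_{m'}=\sum_{a=1}^{m'}\binom{m'}a\mu_{m'-a}\,Q^{(1-a)/2}g^a.$$
This system is triangular, with unit diagonal and bounded coefficients. Hence some $m'\le m$ satisfies $\psi_{m'}[\alpha]^2\gtrsim Q^{1-m}$.

Use the power $m'$ in the move. The mean $T$ of $\Xi$ is the corresponding contraction of $U^{\otimes k}M$, where $M=\mathbb E[\psi_{m'}\mathrm{He}_k]$ is bounded. Let $w^{\alpha''}$ be the tensor product with $\alpha''_r$ factors $w_r$. By the orthogonality noted above,
$$\sum_{\iota}\langle T,w^{\alpha''}\rangle^2\ge\omega^{\alpha'}(1-\omega)^{\alpha''}\psi_{m'}[\alpha]^2\gtrsim\tau.$$
There are boundedly many choices of $\iota$, so one of them has $\langle T,w^{\alpha''}\rangle^2\gtrsim\tau$. Fix that choice.

Let $\mathcal W=\operatorname{span}\{w_r:1-\omega_r\ge1/n_0\}$. The tensor $T$ lies in the span of the products of the $w_r$, and its entries involving $w_r$ are $O(\sqrt{1-\omega_r})$. Thus
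$$\operatorname{dist}(T,\mathcal W^{\otimes j})\lesssim n_0^{-1/2}.\tag{A.1}$$
Moreover, $y$ has bounded moments of every order. Hölder's inequality and (H1) therefore give
$$\|\langle A,\Xi\rangle\|_{p'}\le C_{p'}\|A\|\qquad\text{for every tensor }A\text{ and every }p'\ge2.\tag{A.2}$$

**Progress.** Appending $v$ adds $U^\top vv^\top U$ to $\Omega$. The numerator and the denominator of $\Psi$ are multiplied, respectively, by
$$1+\sum_r\frac{(1-\omega_r)\langle v,w_r\rangle^2}{\omega_r+L^{-1/2}}\qquad\text{and}\qquad1-\sum_r\frac{(1-\omega_r)\langle v,w_r\rangle^2}{1-\omega_r+(n_0L)^{-1}}.\tag{A.3}$$
If $\operatorname{dist}(v,\mathcal W)\le L^{-\delta/5}$, the second factor is at most $L^{-2\delta/5}+L^{-1}$, which is enough. When $j\ge2$, this distance bound follows from Lemma A.1(a) and Lemma A.2.

Now let $j=1$. By (A.2) and Chebyshev's inequality, with probability $1-o(1)$,
$$n_0\|T_1-T\|^2\le L\log L,\qquad n_0\langle T_1-T,w_r\rangle^2\le\log L\quad\text{for all }r.$$
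If $n_0\|T\|^2\ge L^{1+\delta/2}$, then (A.1) again gives $\operatorname{dist}(v,\mathcal W)\le L^{-\delta/5}$.

Otherwise, alternative (a) of Lemma A.1 is impossible, so (b) holds for some $r$. Then
$$n_0\|T_1\|^2\lesssim L^{1+\delta/2},\qquad n_0\langle T_1,w_r\rangle^2\gtrsim L^{1+\delta}(\omega_r+L^{-1/2}).$$
Since $\omega_r\le1/2$, the first factor in (A.3) is $\gtrsim L^{\delta/2}$. This is also enough. ∎

### A.3 Proof of Theorem 2

We work in the basis of the state, and may assume $\delta\le\gamma_0$. Put
$$\eta=\frac\delta{2\gamma_0},\quad\rho_r=L^{-\theta_r},\quad\tilde\rho_r=\rho_r^{1-\eta},\quad\rho_*=\max_{r\in\mathcal I}\rho_r,\quad\lambda=\rho_*^{-\eta}.$$
Then $\lambda$ is a positive power of $L$, and $\tilde\rho_r\ge\lambda\rho_r$ for $r\in\mathcal I$. We allow degree $D\le\lambda^{1/15}$.

**The prior.** Choose disjoint sets $\mathcal C_1,\dots,\mathcal C_R\subset\{1,\dots,L\}$ of size $L_1=\lfloor L/R\rfloor$. A coordinate in $\mathcal C_r$ has *type* $r$, and it is *hidden* if $r\in\mathcal I$. Let
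$$u_r=L_1^{-1/2}\sum_{l\in\mathcal C_r}\zeta_le_l,$$
where the $\zeta_l$ are independent uniform signs at hidden coordinates and equal 1 elsewhere. Write $F_\zeta$ for the resulting network.

Let $X=(X_{iql})$ collect the hidden entries of the training inputs. Let $\mathcal Y$ collect the labels and all other entries. With $X^0_{iql}=\zeta_lX_{iql}$, the pair $(X^0,\mathcal Y)$ is independent of $\zeta$.

Put $Z_i=(\langle u_r,x^i_q\rangle)_{q\le Q,\,r\in\mathcal I}$. Given $\mathcal Y$, the $Z_i$ are independent. Let $\ell_i$ be the conditional density of $Z_i$ with respect to the standard Gaussian law. For $r\in\mathcal I$, set
$$\Phi_{ir}=\sum_{\nu:\ \sum_q\nu_{qr}\ge1}\ell_i[\nu]^2\prod_{q,r'}\tilde\rho_{r'}^{\,\nu_{qr'}}.$$
By Lemma A.3, with probability $1-o(1)$,
$$\Phi_{ir}\le1\quad\text{for all }i,r,\qquad\sum_i\Phi_{ir}\le L\rho_r^2\quad\text{for all }r.\tag{A.4}$$
Until the last step, we condition on a value of $\mathcal Y$ in the event of that lemma.

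**Cumulants of the projections.** Let $\mathsf c$ denote the derivative tensors at zero of $\log\mathbb Ee^{\langle w,Z\rangle}-\|w\|^2/2$. Entries involving two different samples vanish. Within sample $i$, the tensor of order $k$ is
$$\sum_\pi(-1)^{|\pi|-1}(|\pi|-1)!\bigotimes_{B\in\pi}\mathbb E\,\mathrm{He}_{|B|}(Z_i),$$
where $\pi$ runs over the partitions of $\{1,\dots,k\}$.

Fix a sequence of types $\mathbf r=(r_1,\dots,r_k)$, and let $r$ be any of its members. The slice of $\mathbb E\,\mathrm{He}_k(Z_i)$ with these types has squared norm at most $k!\,\Phi_{ir}/\prod_t\tilde\rho_{r_t}$. Apply this bound to every block of $\pi$. Keep the factor $\Phi_{ir}$ for one block containing type $r$, and bound the other such factors by 1. Since $\sum_\pi(|\pi|-1)!\le k^k$, summing over $i$ with (A.4) gives
$$\|\mathsf c^{\mathbf r}\|^2\le\Big(\frac{k^3}\lambda\Big)^k\frac{L\rho_r^2}{\rho_{r_1}\cdots\rho_{r_k}}\qquad\text{for every }r\in\{r_1,\dots,r_k\}.\tag{A.5}$$

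**Cumulants with the signs.** Fix a nonempty set $S$ of hidden coordinates, and let $\chi_S=\prod_{l\in S}\zeta_l$. Let $\kappa_k$ be the tensor of joint cumulants $\kappa(\chi_S,X_{a_1},\dots,X_{a_k})$, where $a_t=(i_t,q_t,l_t)$. Write $r_t$ for the type of $l_t$.

The part of $X^0$ orthogonal to $Z$ is standard Gaussian and independent of $Z$. Hence, given $\zeta$, the cumulant of $(X_{a_t})_{t\in B}$ is a constant plus
$$L_1^{-|B|/2}\,\zeta_B\,\mathsf c\big((i_t,q_t,r_t)_{t\in B}\big),\qquad\zeta_B=\prod_{t\in B}\zeta_{l_t}.$$
The constant is 1 for a repeated pair of indices and 0 otherwise.

The law of total cumulance (Brillinger, 1969) expresses a joint cumulant as the sum, over partitions, of the joint cumulants of the conditional cumulants of the blocks. Here $\chi_S$ must form its own block, and the constants drop out. Thus
$$\kappa_k(a_1,\dots,a_k)=L_1^{-k/2}\sum_\pi\kappa\big(\chi_S,(\zeta_B)_{B\in\pi}\big)\prod_{B\in\pi}\mathsf c\big((i_t,q_t,r_t)_{t\in B}\big).\tag{A.6}$$

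The cumulant of signs in (A.6) is at most $(2k)^{2k}$ in absolute value. Call $(l_1,\dots,l_k)$ *admissible* for $\pi$ if this cumulant is nonzero. Form a bipartite multigraph in which edge $t$ joins the block containing $t$ to the coordinate $l_t$. Admissibility has two consequences.

- Coordinates in $S$ have odd degree, and all others have even degree. This follows by flipping one sign. In particular $|S|\le k$.
- Every block is connected to $S$. Otherwise the arguments of the cumulant split into two independent groups.

Choose a spanning forest rooted at the coordinates of $S$, and mark the edge from each block to its parent. Apply (A.5) to each block, with $r$ the type of its marked edge. This gives
$$L^{-k}\prod_{B\in\pi}\|\mathsf c^{\mathbf r_B}\|^2\le\Big(\frac{k^3}\lambda\Big)^k\prod_{t\text{ marked}}\rho_{r_t}\prod_{t\text{ unmarked}}\frac1{L\rho_{r_t}}.$$
Because $\theta_r\le1/2$, we have $1/(L\rho_r)\le\rho_r\le1$.

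Now group the edges by coordinate. A coordinate in $S$ has at least one edge, so it contributes at most $\rho_*$. Any other coordinate that occurs has at least two edges, and the edge to its parent is unmarked. It therefore contributes at most $(L\rho_r)^{-1}\rho_r=1/L$.

There are at most $(2k)^k$ patterns that describe the repetitions in $(l_1,\dots,l_k)$ and the occurrences of the elements of $S$. Within a pattern, each distinct coordinate outside $S$ has at most $L$ values, which cancels its factor $1/L$. Using the triangle inequality over the at most $k^k$ partitions in (A.6), and $L_1\ge L/(2R)$, we obtain
$$\|\kappa_k\|^2\le\rho_*\,(Ck^{10}/\lambda)^k.\tag{A.7}$$

**Estimating one product of signs.** Every polynomial $f$ of degree at most $D$ satisfies
$$\mathbb E[\chi_Sf(X)]=\sum_{k=1}^D\frac1{k!}\langle\kappa_k,\mathbb E\nabla^kf(X)\rangle.$$
For a monomial, this is the moment–cumulant formula grouped by the block containing $\chi_S$. The general case follows by linearity.

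Lemma A.4, applied conditionally on $\zeta$, gives $\mathbb E\|\nabla^kf\|^2\le\Gamma^k\,\mathbb Ef^2$ with $\Gamma=CD^3(D+\log^2L)$. Our choice of $D$ ensures that $D^{10}\Gamma/\lambda\to0$. By (A.7), $|\mathbb E[\chi_Sf]|\le(\rho_*\mathbb Ef^2)^{1/2}$ for large $L$. Therefore
$$\mathbb E(f-\chi_S)^2\ge1-\rho_*.\tag{A.8}$$

**Prediction error.** Expand $F_\zeta=\sum_S\chi_S(\zeta)F_S$. The function $F_S$ is odd under the flip of hidden coordinate $l$ in all patches if $l\in S$, and even otherwise. Hence the $F_S$ are orthogonal.

For $F_S\ne0$, the quantity $f_S=\langle\widehat F,F_S\rangle/\|F_S\|^2$ is a polynomial of degree at most $D$ in $X$, given $\mathcal Y$. Bessel's inequality and (A.8), followed by averaging over $\mathcal Y$, give
$$\mathbb E\,\mathcal E^2(\widehat F)\ge\sum_{S\ne\emptyset}\|F_S\|^2\,\mathbb E(f_S-\chi_S)^2\ge(1-o(1))\big(\|g\|^2-\|F_\emptyset\|^2\big).$$
Finally, let $\zeta'$ be an independent copy of $\zeta$, with columns $u'_r$. Since $\langle u_r,u_r'\rangle\to0$ in probability for $r\in\mathcal I$,
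$$\|F_\emptyset\|^2=\mathbb E\langle F_\zeta,F_{\zeta'}\rangle=\sum_\alpha g[\alpha]^2\,\mathbb E\prod_{r\in\mathcal I}\langle u_r,u'_r\rangle^{\alpha_r}\longrightarrow\sum_{\alpha_{\mathcal I}=0}g[\alpha]^2.$$
The supremum over $U$ is at least the average over the prior. The last assertion of the theorem follows by choosing a state whose cost is within $\delta/2$ of $\gamma$. ∎

### A.4 Proof of Theorem 3

For a unit vector $h$ and even $|\alpha|\ge2$, Gaussian integration by parts gives
$$\mathbb E\big[(h^\top z)_+\mathrm{He}_\alpha(z)\big]=\frac{\mathrm{He}_{|\alpha|-2}(0)}{\sqrt{2\pi}}\,h^\alpha,\qquad\mathrm{He}_{|\alpha|-2}(0)\ne0.\tag{A.9}$$

**(a)** Let $s=\lceil\varrho/2\rceil$, and fix an incomplete state. By (5), it suffices to find $\alpha$ with $g[\alpha]\ne0$ and $1\le|\alpha_{\mathcal I}|\le2s$. If $b_k=0$ whenever $h_{k,\mathcal I}\ne0$, then $g$ depends on the hidden coordinates only through the shortcut, and some $\alpha=e_r$ works. Otherwise fix $k$ with $b_k\ne0$ and $h_{k,\mathcal I}\ne0$.

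Edmonds' (1965) theorem states that a finite family of vectors splits into $t$ linearly independent sets if every subfamily $S$ satisfies $|S|\le t\operatorname{rank}(S)$. By the definition of $\varrho$, the images of the other filters in $\mathbb R^R/\mathbb Rh_k$ satisfy this condition with $t=2s$. The span of each of the resulting groups of filters avoids $h_k$. For each group, choose a linear form that vanishes on it but not at $h_k$. The product $p$ of these forms is homogeneous of degree $2s$, and it vanishes at every filter except $h_k$.

Write $p=p_0+p_1$, where $p_0$ collects the monomials with no hidden variable. Set
$$\tilde p(h)=p_0(h)\,\|h_{\mathcal I}\|^2+p_1(h)\,\big(1-\|h_{\mathcal I^c}\|^2\big).$$
On the unit sphere, $\tilde p(h)=p(h)\|h_{\mathcal I}\|^2$. Hence $\sum_{k'}b_{k'}\tilde p(h_{k'})\ne0$, so some monomial $h^\alpha$ of $\tilde p$ has $\sum_{k'}b_{k'}h_{k'}^\alpha\neq0$. Every monomial of $\tilde p$ has even total degree, and hidden degree between 1 and $2s$. By (A.9), $g[\alpha]\ne0$.

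**(b)** Let $g_0=g+\text{const}$ be homogeneous. Fix an incomplete state, and write the argument as $(z^\circ,z)$ with $z$ hidden. By (5), it suffices to show that $g$ or $g^2$ has a nonzero coefficient with $|\alpha_{\mathcal I}|=2$.

Suppose not. Then, for $m=1,2$,
$$\mathbb E_z\big[g_0^m(z^\circ,z)(\|z\|^2-|\mathcal I|)\big]=0$$
for almost every $z^\circ$, and hence for every $z^\circ$ by continuity. Differentiating the Gaussian density and using homogeneity gives, for $t>0$,
$$t\frac{d}{dt}\mathbb E_z\,g_0^m(z^\circ,tz)=t^m\,\mathbb E_z\big[g_0^m(z^\circ/t,z)(\|z\|^2-|\mathcal I|)\big]=0.$$
Letting $t\to0$ shows that $\mathbb E_zg_0^m(z^\circ,z)=g_0^m(z^\circ,0)$ for $m=1,2$. The conditional variance of $g$ given $z^\circ$ is then zero, which contradicts incompleteness.

**(c)** Parts (a) and (b) give the upper bound. Put $s=\lceil(K-1)/(2R-2)\rceil$ and $t=2s-2$, so that $K>t(R-1)+1$. Let $h_k$ be the unit vector proportional to $(1,k,\dots,k^{R-1})$. These filters are in general position by Vandermonde's determinant.

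The tensors $h_k^{\otimes t}$ span a space of dimension at most $t(R-1)+1$. Hence $\sum_kb_kh_k^{\otimes t}=0$ for some $b\ne0$. Taking traces gives the same identity in all lower even orders, including order zero. Choose the shortcut so that
$$g(z)=\tfrac12\sum_kb_k|h_k^\top z|.$$
This block is centred and even, and (A.9) shows that $g[\alpha]=0$ for $|\alpha|<2s$. It is nonzero, because the tensors $h_k^{\otimes j}$ are linearly independent for $j\ge K-1$.

Take the state with all $\theta_r=1/2$. The expression in (3) becomes $(m-1)\beta+|\alpha|/2$. For $m=1$ it is at least $s$. For $m\ge2$ it is at least $1+\beta$, because $g^m$ is even. The state therefore has cost at least $\gamma_*$, and Theorem 2 gives the stated error. ∎

**Other activations.** The construction in (c) uses only that the activation is a linear function plus an even Lipschitz function that is not a polynomial. This holds for GELU, SiLU and softplus.

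**Removing the shortcut.** For $s=1$, every block already has $\gamma\ge1$. For $s\ge2$, let $N$ be the least odd integer greater than $(s-1)(R-1)$, so that $2N\le K+2$. Let $h(\varphi)\in\mathbb R^R$ be the normalized vector of the cosines and sines with frequencies $R-1,R-3,\dots$, including the constant when $R$ is odd.

For $0\le k<N$, give weight $+1$ to the angle $2\pi k/N$ and weight $-1$ to the angle $2\pi k/N+\pi/(2N)$. The angles are distinct modulo $\pi$, so the filters are in general position. These weights annihilate every frequency that is not a nonzero multiple of $N$. The frequencies of $h$ are smaller than $N$. Those of $h^{\otimes t}$ are even and smaller than $2N$. Thus both $\sum b_kh_k$ and $\sum b_kh_k^{\otimes t}$ vanish, and the block is even without a shortcut.

### A.5 Lemmas used in the proofs

**Lemma A.1 (A useful coefficient exists).** *In the setting of A.2, for every $\varepsilon_1>0$ there is $J$ such that the following holds for all $L\ge J$. Let $g$ be a rotation of a member of $\mathcal G$, and let $\omega\in[0,1]^R$ satisfy $\sum_\alpha g[\alpha]^2(1-\omega^\alpha)\ge\varepsilon_1$. Then there are $m\le J$ and $\alpha=\alpha'+\alpha''$, with $|\alpha|\le J$, $j=|\alpha''|\ge1$ and $|g^m[\alpha]|\ge1/J$, such that $\tau=Q^{1-m}\omega^{\alpha'}(1-\omega)^{\alpha''}$ satisfies one of the following:*

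*(a) $n_0\tau\ge L^{\max(j,2)/2+\delta}$;*

*(b) $\alpha''=e_r$, $\omega_r\le1/2$ and $n_0\tau\ge L^{1+\delta}(\omega_r+L^{-1/2})$.*

*Proof.* Otherwise there is a sequence of counterexamples with $J,L\to\infty$. Pass to a subsequence along which the blocks converge to a rotation $g$ of a member of $\mathcal G$, and
$$\omega\to\bar\omega,\qquad-\log_L\max\{\omega_r,L^{-1/2}\}\to\theta_r.$$
The blocks are dominated by $\Lambda(\|z\|+\sqrt R)$, so each coefficient $g^m[\alpha]$ converges too. It suffices to find fixed $m,\alpha',\alpha''$, with $g^m[\alpha]\ne0$ in the limit, for which (a) or (b) eventually holds.

Suppose first that $g$ depends only on coordinates with $\theta_r=0$. Since $\sum g[\alpha]^2(1-\bar\omega^\alpha)\ge\varepsilon_1$, there are $\alpha$ and $r$ with $g[\alpha]\ne0$, $\alpha_r\ge1$ and $\bar\omega_r<1$. With $m=1$ and $\alpha''=e_r$, we have $\tau=L^{-o(1)}$. Then (a) holds because $\bar\gamma\ge1$.

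Otherwise $\theta$ is incomplete. Choose $(m,\alpha,r)$ as in (3) with
$$1+(m-1)\beta+\langle\alpha,\theta\rangle-2\theta_r\le\bar\gamma+\delta/2.$$
We may assume that $\theta_r$ is maximal on the support of $\alpha$. Let $j_0$ be the total degree of $\alpha$ in the coordinates where $\theta$ equals $1/2$. If $j_0\le1$, take $\alpha''=e_r$. If $j_0\ge2$, let $\alpha''$ be the restriction of $\alpha$ to those coordinates.

In both cases $\omega^{\alpha'}=L^{-\langle\alpha',\theta\rangle+o(1)}$ and $(1-\omega)^{\alpha''}\to1$. In the first case $n_0\tau\ge L^{1-\theta_r+3\delta/2-o(1)}$, which gives (b). In the second case $n_0\tau\ge L^{j_0/2+3\delta/2-o(1)}$, which gives (a). ∎

**Lemma A.2 (Unfolding).** *Let $j\ge2$. Suppose that $\Xi$ and its mean $T$ satisfy (A.1) and (A.2), with $\dim\mathcal W\le R$ and $n_0\|T\|^2\gtrsim L^{j/2+\delta}$. Reshape $T_1,T_2$ into $d_1\times d_2$ matrices, where $d_1=L^{\lfloor j/2\rfloor}$ and $d_2=L^{\lceil j/2\rceil}$. Reshape a top left singular vector of $T_1T_2^\top$ into a matrix with $L$ rows, and let $v$ be a top left singular vector of that matrix. Then $\operatorname{dist}(v,\mathcal W)\le L^{-\delta/5}$ with probability $1-o(1)$.*

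*Proof.* For independent centred matrices $S_i$ whose two dimensions sum to $d$, Tropp (2016) gives
$$\mathbb E\Big\|\sum S_i\Big\|_{\rm op}^2\lesssim\log d\cdot\max\Big\{\Big\|\sum\mathbb ES_iS_i^\top\Big\|_{\rm op},\Big\|\sum\mathbb ES_i^\top S_i\Big\|_{\rm op}\Big\}+\log^2d\cdot\mathbb E\max_i\|S_i\|_{\rm op}^2.$$
Take $S_i=(\Xi_i-T)A$ for a fixed matrix $A$. By (A.2), the two variance terms are $O(n_0\|A\|^2)$ and $O(n_0d_1\|A\|_{\rm op}^2)$. High moments in (A.2) bound the expected maximum by $L^{o(1)}d_1\|A\|^2$. Also $\|T\|\lesssim1$, so $n_0\ge d_1$. Writing $E_a=T_a-T$, we get with probability $1-o(1)$
$$\|E_aA\|_{\rm op}\le L^{o(1)}\big(\sqrt{d_1}\|A\|_{\rm op}+\|A\|\big)/\sqrt{n_0}.$$

The choice $A=\mathbf I$ gives $\|E_2\|_{\rm op}\le L^{o(1)}\sqrt{d_2/n_0}$. The choice $A=E_2^\top$, made conditionally on $E_2$, then gives $\|E_1E_2^\top\|_{\rm op}\le L^{j/2+o(1)}/n_0$. The choice $A=T^\top$ gives $\|E_aT^\top\|_{\rm op}\le L^{o(1)}\|T\|\sqrt{d_1/n_0}$.

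Let $T_+$ be the projection of $T$ onto $\mathcal W^{\otimes j}$. These bounds and (A.1) imply
$$\|T_1T_2^\top-T_+T_+^\top\|_{\rm op}\le L^{-\delta/2+o(1)}\|T\|^2.$$
Since $T_+$ has bounded rank, $\|T_+\|_{\rm op}\gtrsim\|T\|$. The first singular vector is therefore within $L^{-\delta/2+o(1)}$ of $\mathcal W^{\otimes\lfloor j/2\rfloor}$. After reshaping, it is that close to a matrix with columns in $\mathcal W$ and operator norm at least $1/(2\sqrt R)$. The claim follows. ∎

**Lemma A.3 (Information in a pooled label).** *In the setting of A.3, let $\bar F_i$ be the Gaussian average of $F_\zeta(x^i)$ over the hidden entries. With probability $1-o(1)$, (A.4) holds and $|y^i-\bar F_i|\le2\log L$ for all $i$.*

*Proof.* Drop the sample index, and write $U^\top x_q=(z_q^\circ,z_q)$ with $z_q$ hidden. Let $\phi$ be the density of the noise. Then
$$\ell=\phi(y-F)/p,\qquad p=\mathbb E_z\,\phi(y-F),$$
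and $p$ is the conditional density of $y$ given $z^\circ$. Call a sample *regular* if $|y|$, $|\bar F|$ and all $\|z^\circ_q\|$ are at most $\log L$. Since $nQ$ is polynomial in $L$, Gaussian concentration shows that all samples are regular with probability $1-o(1)$.

For a regular sample, Jensen's inequality gives $p\ge e^{-C\log^2L}$. Let $t=\rho_*^{1-\eta}$, which is a negative power of $L$. By (H2) and $\mathbb E\ell=1$,
$$1+\Phi_r\le\|\ell\|_{1+t}^2\le\|\ell\|_\infty^{2t}\le2.$$

It remains to bound $\sum_i\Phi_{ir}$. Let $\mathcal K_q$ multiply the Hermite coefficient $\nu$ by $\mathbf 1\{\nu_{qr}\ge1\}\prod_{r'}\tilde\rho_{r'}^{\,\nu_{qr'}/2}$. This operator is a contraction, acts only on $z_q$, and annihilates functions that do not depend on $z_q$. We have $\Phi_r\le\sum_q\|\mathcal K_q\ell\|^2$.

Put $\Delta=g(z^\circ_q,z_q)/\sqrt Q$ and $u=y-F+\Delta$, so that $u$ does not depend on $z_q$. Fix an integer $M$ with $(M-1)\beta>\gamma_0$. For $m\le M$ and $0\le a\le1$,
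$$\phi^{(m)}(u-a\Delta)^2\lesssim e^{-3u^2/(4\sigma^2)+C\Delta^2},\qquad\phi(u-\Delta)\gtrsim e^{-3u^2/(4\sigma^2)-C\Delta^2}.$$
For a regular sample, $|\Delta|\lesssim(\log L+\|z_q\|)/\sqrt Q$. Hence
$$\mathbb E_ze^{-C\Delta^2}\ge1/2,\qquad\mathbb E_z\Delta^{2M}e^{C\Delta^2}\lesssim(\log^2L/Q)^M.$$
Since $u$ and $\Delta$ are independent under $\mathbb E_z$, it follows that $p\gtrsim\mathbb E_ze^{-3u^2/(4\sigma^2)}$.

Expand $\phi(u-\Delta)$ in $\Delta$ with a remainder of order $M$. The constant term is annihilated by $\mathcal K_q$, and the same independence gives
$$\frac{\|\mathcal K_q\phi(y-F)\|^2}p\lesssim\sum_{m=1}^{M-1}Q^{-m}\|\mathcal K_q\,g^m(z_q^\circ,\cdot)\|^2+(\log^2L/Q)^M.$$
Sum over $q$, integrate over $|y|\le\log L$, and average over $z^\circ$. This yields
$$\mathbb E[\Phi_r\mathbf 1_{\rm regular}]\lesssim\log L\,\Big\{\sum_{m<M}\ \sum_{\alpha_r\ge1}g^m[\alpha]^2\,Q^{1-m}\tilde\rho^{\,\alpha}+Q^{1-M}\log^{2M}L\Big\}.$$

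For each nonzero term, (3) gives $Q^{1-m}\rho^\alpha\le L^{1-\gamma_0}\rho_r^2$. Since $L\rho_r^2\ge1$,
$$Q^{1-m}\tilde\rho^{\,\alpha}\le(L^{1-\gamma_0}\rho_r^2)^{1-\eta}\le L^{1-\gamma_0+\delta/2}\rho_r^2.$$
The remainder is smaller than this by the choice of $M$. Therefore $n\,\mathbb E[\Phi_r\mathbf 1_{\rm regular}]=o(L\rho_r^2)$, and Markov's inequality completes the proof. ∎

**Lemma A.4 (A gradient inequality given the labels).** *Let $X_1,\dots,X_n$ be independent. Suppose that $X_i$ has density proportional to $e^{-(y^i-F_i)^2/(2\sigma^2)}$ with respect to a standard Gaussian law, where $F_i$ is $\Lambda$-Lipschitz and its Gaussian mean is within $2\log L$ of $y^i$. Then every polynomial $f$ of degree at most $D$ satisfies*
$$\mathbb E\|\nabla^kf\|^2\le\Gamma^k\,\mathbb Ef^2,\qquad\Gamma=CD^3(D+\log^2L),$$
*where $C$ depends only on $\Lambda$ and $\sigma$.*

*Proof.* First let $n=1$. Write $V=(y-F)^2/(2\sigma^2)$. Let $\mathbb E_0$ denote Gaussian expectation, and let $\mu$ be the law of $X_1$. Tilting a measure by $e^{-V}$ cannot increase the mean of $V$. Together with Hölder's inequality and (H1), this gives
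$$\frac{\mathbb E_\mu[f^2V]}{\mathbb E_\mu f^2}\le\frac{\mathbb E_0[f^2V]}{\mathbb E_0f^2}\le(1+2/D)^D\big(\mathbb E_0V^{D+1}\big)^{1/(D+1)}\lesssim D+\log^2L.$$
Since $\|\nabla V\|^2\le2\Lambda^2V/\sigma^2$, we obtain $\|f\nabla V\|_\mu\le a\|f\|_\mu$ for all polynomials of degree at most $D$, where $a^2=C(D+\log^2L)\ge1$.

Let $\mathcal N$ be the operator that multiplies the Hermite component $f_k$ of degree $k$ by $k$. Gaussian integration by parts gives
$$\langle\mathcal Nf,f\rangle_\mu=\|\nabla f\|_\mu^2-\langle\nabla f,f\nabla V\rangle_\mu\ge\|\nabla f\|_\mu^2-a\|\nabla f\|_\mu\|f\|_\mu\ge-\frac{a^2}4\|f\|_\mu^2.\tag{A.10}$$
Apply (A.10) to $f^{(t)}=\sum_kt^kf_k$. It shows that $t^{a^2/2}\|f^{(t)}\|_\mu^2$ is nondecreasing in $t$. Hence $\|f^{(t)}\|_\mu\le2\|f\|_\mu$ for $1-1/(2a^2)\le t\le1$.

Markov's polynomial inequality states that a polynomial $P$ of degree at most $D$ satisfies $\max|P'|\le2D^2\max|P|/b$ on an interval of length $b$. Applied to $P(t)=\langle f^{(t)},f\rangle_\mu$, it gives
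$$\langle\mathcal Nf,f\rangle_\mu=P'(1)\le8D^2a^2\|f\|_\mu^2.$$
The first inequality in (A.10) now yields $\|\nabla f\|_\mu\le4Da\|f\|_\mu$.

For general $n$, apply this bound in the variable $X_i$, after subtracting the mean over $X_i$. Each monomial involves at most $D$ samples, so the Hoeffding decomposition of $f$ has no component of order greater than $D$. Therefore
$$\mathbb E\|\nabla f\|^2\le16D^2a^2\sum_i\mathbb E\operatorname{Var}_{X_i}(f)\le16D^3a^2\,\mathbb Ef^2.$$
Applying this inequality repeatedly to the partial derivatives of $f$ proves the lemma. ∎
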